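\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Proof}{\noindent{\bf\underline{Proof}.}\ }
\newcommand{\EndProof}{~~\rule{1mm}{2mm}\par\medskip}

\title{A short proof of the deconvolution formula for the relaxation kernel of a diffusion process with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:}
Pandolfi proved that two measurements of the boundary flux yield a linear Volterra equation for the relaxation kernel of a body with memory. We give an elementary proof. The equation follows by subtracting a stationary solution and convolving with the input. The flux is square integrable because its potential solves a wave equation with a lower order source. Neither controllability nor an existence theory for partial differential equations with memory is used.

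\section{Introduction}

The equation
\begin{equation}\label{eq:system}
w'=N*\Delta w\,,\qquad\text{where}\quad (N*u)(t)=\int_0^t N(t-s)u(s)\dd s\,,
\end{equation}
is a model for heat conduction with memory, for non-Fickian diffusion and for viscoelasticity. We use the language of heat conduction: $w(x,t)$ is the temperature of a body $\Omega$ and, by the law of Gurtin and Pipkin~\cite{GP}, the flux vector is $-N*\nabla w$. The \emph{relaxation kernel} $N$ must be found from experiments.

If $w$ and $N$ are sought together, the problem is nonlinear, see~\cite{LorSin}. Pandolfi discovered that two measurements give a \emph{linear} convolution equation for $N$ alone, first for a bar~\cite{P1} and then in any dimension~\cite{P}. Variants for Abel kernels and for a pair of kernels are in~\cite{AP,P2}. Our purpose is a simpler proof of the result of~\cite{P}, which is Theorem~\ref{teo:main} below. The one numbered theorem of~\cite{P}, a complement on multiple eigenvalues, is proved as well (Theorem~\ref{teo:eig}).

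The argument of~\cite{P} has two parts. In the first, both experiments are expanded in eigenfunctions, the coefficients are computed by variation of constants, and the two series are compared. We replace this computation by one subtraction and one convolution, that is, by Duhamel's principle. The subtraction occurs in~\cite[Sect.~3]{P} too, but there it serves only to explain how the initial state can be prepared.

The second part is the analytic one: the flux series converges in $L^2$ of the lateral boundary for every $L^2$ initial state. In~\cite{P} this is derived, through Riesz sequences, from exact controllability and from well-posedness with $L^2$ boundary data; the latter is the dual form of the required estimate. Two other routes to such estimates are known. Pandolfi~\cite[Sect.~3]{Pcos} removes the laplacian from the memory term by a resolvent kernel (MacCamy's trick), represents the solution by a Picard series of cosine operators, and applies the trace theorem for the wave equation to the leading terms; see also~\cite{BP}. Loreti and Sforza~\cite{LS1}, \cite[Sect.~4]{LS2} use multipliers, and their work is the closest to ours. In our notation, their multiplier is built from
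\[
v=N*w\,,
\]
while their unknown is $1*w$. This produces memory terms which contain gradients, and these are controlled by a history-dependent energy under sign conditions on the kernel.

We take $v$ as the unknown throughout. Two differentiations give a wave equation for $v$ whose source contains no derivative of $w$. One application of Gronwall's lemma then gives the existence of $w$ and bounds every term of the multiplier identity, with no sign condition on $N'$ or $N''$. The ingredients are not new. Substitutions of this type are familiar in viscoelasticity, the multiplier is Rellich's~\cite{R}, and its use for the wave equation is that of~\cite{LLT,Lions}. What we contribute is the shorter route, and we carry out the multiplier computation in full.

\subsection{The assumptions}

The region $\Omega\subset\mathbb R^d$ is bounded, with $C^2$ boundary and exterior normal $\nu$. The body is heated on $\hat\Gamma$ and observed on $\tilde\Gamma$, two relatively open parts of $\partial\Omega$ with disjoint closures. The time $T>0$ is arbitrary, all functions are real, and
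\[
N\in C^2([0,T])\,,\qquad a=N(0)>0\,.
\]
These are the standing assumptions of~\cite{P}.

Besides the divergence theorem and Gronwall's lemma, we use only the following textbook facts.
\begin{itemize}
\item The operator $A=\Delta$ is an isomorphism of $\dom A=H^2(\Omega)\cap H^1_0(\Omega)$ onto $L^2(\Omega)$, and extends to an isomorphism of $H^1_0(\Omega)$ onto $H^{-1}(\Omega)$. There is an orthonormal basis $\{\phi_n\}$ of $L^2(\Omega)$ with $A\phi_n=-\lambda_n^2\phi_n$, $\lambda_n>0$ (see~\cite[Ch.~8]{GT}).
\item The normal derivative $\gamma_1$ is bounded from $H^2(\Omega)$ to $L^2(\partial\Omega)$, and $\nabla\phi=(\gamma_1\phi)\nu$ on $\partial\Omega$ if $\phi\in\dom A$.
\item The normal $\nu$ extends to a field $h\in C^1(\cl\Omega;\mathbb R^d)$ (see~\cite[Ch.~I]{Lions}).
\item A scalar linear Volterra equation of the second kind, with continuous kernel and datum, has exactly one continuous solution.
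\end{itemize}

\section{Notations and description of the result}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\Sigma=\partial\Omega\times(0,T)$. The space of the boundary values of $H^2(\Omega)$ is $H^{3/2}(\partial\Omega)$, with dual $H^{-3/2}(\partial\Omega)$. Both this duality and the inner product of $L^2(\partial\Omega)$ are written $(\cdot,\cdot)$. Functions on $\hat\Gamma$ or $\tilde\Gamma$ are extended by zero. The letter $M$ stands for constants which depend only on $\Omega$, $N$ and $T$.

Let $w(0)=\xi$ and $w=f$ on $\partial\Omega$, and let $q=-\gamma_1(N*w)$ be the outgoing flux. For a regular solution, integration in time and Green's formula turn~\eqref{eq:system} into
\begin{equation}\label{eq:weak}
\langle w-\xi,\Phi\rangle=1*\big[\langle N*w,\Delta\Phi\rangle-(N*f,\gamma_1\Phi)-(q,\Phi)\big]\,,\qquad \Phi\in H^2(\Omega)\,.
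\end{equation}
In general we call $w\in C([0,T];L^2(\Omega))$ a \emph{solution with data $(\xi,f)$ and flux} $q\in L^2(0,T;H^{-3/2}(\partial\Omega))$ if~\eqref{eq:weak} holds. For $\Phi=\phi_n$ the flux drops out, and $w_n=\langle w,\phi_n\rangle$ satisfies
\[
w_n=\xi_n-1*N*\big[\lambda_n^2w_n+(f,\gamma_1\phi_n)\big]\,,\qquad \xi_n=\langle\xi,\phi_n\rangle\,.
\]
These Volterra equations are the ones solved in~\cite{P}. So $w$ is unique, and it is the solution considered there. Then~\eqref{eq:weak} determines $q$.

There are two experiments. The first has data $(\xi,0)$ and flux $q_\xi$. The second has data $(0,f)$ and flux $q^f$, where
\[
f(x,t)=f_0(x)f_1(t)\,,\qquad f_1=1*g\,,\qquad f_0\in L^2(\hat\Gamma)\,,\quad g\in L^1(0,T)\,.
\]
An instrument with weight $m$ records
\[
y_\xi(t)=(q_\xi(t),m)\,,\qquad Y^f(t)=(q^f(t),m)\,.
\]

The experiments are linked by the harmonic function $\xi_0$ with boundary value $-f_0$. As usual~\cite[Ch.~2]{LM}, this function and its normal derivative are defined by Green's formula. Namely, $\xi_0=-(\gamma_1A^{-1})^*f_0\in L^2(\Omega)$, which means
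\begin{equation}\label{eq:harm}
\langle\xi_0,\Delta\phi\rangle=-(f_0,\gamma_1\phi)\,,\qquad\phi\in\dom A\,,
\end{equation}
and $\gamma_1\xi_0\in H^{-3/2}(\partial\Omega)$ is given by
\begin{equation}\label{eq:normal}
(\gamma_1\xi_0,\Phi)=-(f_0,\gamma_1\Phi)-\langle\xi_0,\Delta\Phi\rangle\,,\qquad\Phi\in H^2(\Omega)\,.
\end{equation}
By~\eqref{eq:harm}, the right side depends only on the boundary value of $\Phi$. Note that $\xi_0$ does not depend on $N$.

\begin{Theorem}\label{teo:main}
\begin{enumerate}
\item[(i)] For every $\xi\in L^2(\Omega)$ there is a solution $w_\xi$ with data $(\xi,0)$. The eigenfunction series of its flux, see~\eqref{eq:series}, converges unconditionally in $L^2(\Sigma)$, and $\|q_\xi\|_{L^2(\Sigma)}\le M\|\xi\|$.
\item[(ii)] There is a solution with data $(0,f)$. Its flux is square integrable on $\tilde\Gamma\times(0,T)$, and for every $m\in L^2(\tilde\Gamma)$
\begin{equation}\label{eq:main}
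Y^f=H*N+g*y_{\xi_0}\,,\qquad H(t)=(\gamma_1\xi_0,m)\,f_1(t)\,.
\end{equation}
If $m\in H^{3/2}(\partial\Omega)$, then~\eqref{eq:main} holds for every $f_0\in L^2(\partial\Omega)$, with no condition on the supports.
\end{enumerate}
\end{Theorem}

When $(\gamma_1\xi_0,m)\ne0$, formula~\eqref{eq:main} is the Volterra equation of the first kind from which $N$ is computed. For instance, the choice $g=1$ gives $N=(Y^f-1*y_{\xi_0})''/(\gamma_1\xi_0,m)$.

Two comments help the comparison with~\cite{P}. First, \eqref{eq:harm} gives $\xi_0=\sum_n\lambda_n^{-2}(f_0,\gamma_1\phi_n)\phi_n$, the series which defines $\xi_0$ in that paper. Its boundary value is stated there as $f_0$ instead of $-f_0$, but the final formula is the same as~\eqref{eq:main}. Second, weights in $L^2(\tilde\Gamma)$ are treated there for a $C^{2,\alpha}$ boundary and a bounded $f_0$. We do not need these two restrictions.

\section{Justification of the formula}\label{sec:just}

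\paragraph{The first experiment.}
Let $z_n\in C^1([0,T])$ solve $z_n=1-\lambda_n^2\,(1*N)*z_n$, and put
\begin{equation}\label{eq:series}
w_\xi=\sum_{n=1}^{\infty}\xi_nz_n\phi_n\,,\qquad
q_\xi=-\sum_{n=1}^{\infty}\xi_n(N*z_n)\gamma_1\phi_n\,.
\end{equation}
If only finitely many $\xi_n$ are nonzero, $w_\xi$ is a regular solution with data $(\xi,0)$ and flux $q_\xi$. For such finite sums we prove in the Appendix that
\begin{equation}\label{eq:estimate}
\max_{0\le t\le T}\|w_\xi(t)\|^2+\|q_\xi\|_{L^2(\Sigma)}^2\le M\|\xi\|^2\,.
\end{equation}
For a general $\xi\in L^2(\Omega)$, apply~\eqref{eq:estimate} to each finite set of terms. By Cauchy's criterion the two series converge unconditionally, in $C([0,T];L^2(\Omega))$ and in $L^2(\Sigma)$ respectively. Both~\eqref{eq:weak} and~\eqref{eq:estimate} pass to the limit, and~(i) follows.

\paragraph{The second experiment.}
A harmonic temperature does not evolve. Precisely, the constant function $w(t)=\xi_0$ is a solution with data $(\xi_0,-f_0)$ and flux $-(1*N)\gamma_1\xi_0$, because the bracket in~\eqref{eq:weak} vanishes by~\eqref{eq:normal}. Subtracting it from $w_{\xi_0}$, we see that
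\begin{equation}\label{eq:step}
w_{\xi_0}-\xi_0\quad\text{has data }(0,f_0)\text{ and flux}\quad (1*N)\gamma_1\xi_0+q_{\xi_0}\,.
\end{equation}
Write~\eqref{eq:weak} for this solution and convolve with $g$. The initial datum is zero, convolutions commute, and $g*f_0=f$. Hence $g*(w_{\xi_0}-\xi_0)$ is the solution with data $(0,f)$, and
\begin{equation}\label{eq:flux}
q^f=(f_1*N)\,\gamma_1\xi_0+g*q_{\xi_0}\,.
\end{equation}
Pairing with $m\in H^{3/2}(\partial\Omega)$ gives~\eqref{eq:main}. So far the supports have played no role.

\paragraph{Weights which are only square integrable.}
In view of~(i) and~\eqref{eq:flux}, the proof of~(ii) is complete once we know that $\gamma_1\xi_0$ is square integrable on $\tilde\Gamma$. This is the standard cutoff argument. Let $\chi\in C^\infty_0(\mathbb R^d)$ vanish near $\cl\hat\Gamma$. With $\chi\phi$ in place of $\phi$, \eqref{eq:harm} reads
\[
\langle\chi\xi_0,\Delta\phi\rangle=-2\langle\xi_0\nabla\chi,\nabla\phi\rangle-\langle\xi_0\Delta\chi,\phi\rangle\,,\qquad\phi\in\dom A\,.
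\]
Since $A$ maps $\dom A$ onto $L^2(\Omega)$, this says that
\[
\chi\xi_0=A^{-1}\rho\,,\qquad \rho=2\dv(\xi_0\nabla\chi)-\xi_0\Delta\chi\in H^{-1}(\Omega)\,.
\]
So $\chi\xi_0\in H^1_0(\Omega)$. The same is true with $\partial_j\chi$ in place of $\chi$. Therefore $\rho\in L^2(\Omega)$ and $\chi\xi_0\in\dom A$. Now choose $\chi=1$ on an open set $U\supset\cl\tilde\Gamma$. Then $\rho=0$ in $U\cap\Omega$ and, for $\Phi$ supported in $U$, \eqref{eq:normal} and Green's formula give
\[
(\gamma_1\xi_0,\Phi)=-\langle\chi\xi_0,\Delta\Phi\rangle=(\gamma_1(\chi\xi_0),\Phi)\,.
\]
Thus $\gamma_1\xi_0$ coincides on $\tilde\Gamma$ with $\gamma_1(\chi\xi_0)\in L^2(\partial\Omega)$.\EndProof

\paragraph{Preparation of the state $\xi_0$.}
Suppose that $N$ is given on $[0,+\infty)$ and that the system is stable, i.e.\ $\|w_\xi(t)\|\to0$ as $t\to+\infty$ for every $\xi$. By~\eqref{eq:step}, the solution with data $(0,-f_0)$ is $\xi_0-w_{\xi_0}(t)$, which tends to $\xi_0$. We recover the observation of~\cite{P} that a constant boundary temperature brings the body to the required initial state.

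\section{Appendix: the estimate~(\ref{eq:estimate})}

We begin with Rellich's computation. For $\phi\in\dom A$,
\begin{align}
\|\gamma_1\phi\|_{L^2(\partial\Omega)}^2&\le2\langle\Delta\phi,h\cdot\nabla\phi\rangle+M\|\nabla\phi\|^2\,,\label{eq:R1}\\
|\langle\phi,h\cdot\nabla\phi\rangle|&\le M\|\phi\|^2\,.\label{eq:R2}
\end{align}
Indeed, the $W^{1,1}$ field $2(h\cdot\nabla\phi)\nabla\phi-|\nabla\phi|^2h$ has normal component $(\gamma_1\phi)^2$ on $\partial\Omega$, and its divergence is
\[
2(h\cdot\nabla\phi)\Delta\phi+2\sum_{i,j}(\partial_ih_j)\,\partial_i\phi\,\partial_j\phi-(\dv h)|\nabla\phi|^2\,.
\]
So the divergence theorem gives~\eqref{eq:R1}. Applied to $\phi^2h$, it gives $2\langle\phi,h\cdot\nabla\phi\rangle=-\langle\phi,\phi\dv h\rangle$, hence~\eqref{eq:R2}.

Now let $\xi$ be a finite combination of eigenfunctions, and put
\[
w=w_\xi\,,\qquad v=N*w\,,\qquad\text{so that}\quad w'=\Delta v\,,\quad q_\xi=-\gamma_1v\,.
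\]
Both $w$ and $v$ take values in a finite dimensional subspace of $\dom A$, which justifies the computations below. Differentiating $v$ twice, we find
\begin{equation}\label{eq:wave}
v'=aw+N'*w\,,\qquad v''=a\Delta v+F\,,\qquad F=N'(0)w+N''*w\,,
\end{equation}
with $v(0)=0$ and $v'(0)=a\xi$. Let
\[
E(t)=\|v'(t)\|^2+a\|\nabla v(t)\|^2+\int_0^t\|w(s)\|^2\dd s\,.
\]
By the Schwarz inequality, $\|N'*w\|^2+\|N''*w\|^2\le ME$. So the first equality in~\eqref{eq:wave} gives $\|w\|^2\le ME$, and then the third gives $\|F\|^2\le ME$. By the second,
\[
E'=2\langle F,v'\rangle+\|w\|^2\le ME\,.
\]
As $E(0)=a^2\|\xi\|^2$, Gronwall's lemma yields
\begin{equation}\label{eq:energy}
\|w\|+\|F\|+\|v'\|+\|\nabla v\|\le M\|\xi\|\qquad\text{on }[0,T]\,.
\end{equation}
This bounds the first term in~\eqref{eq:estimate}.

For the flux, we use $a\Delta v=v''-F$ and integrate by parts in time:
\[
a\int_0^T\langle\Delta v,h\cdot\nabla v\rangle\dd t
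=\langle v'(T),h\cdot\nabla v(T)\rangle-\int_0^T\big[\langle v',h\cdot\nabla v'\rangle+\langle F,h\cdot\nabla v\rangle\big]\dd t\,.
\]
By~\eqref{eq:R2} with $\phi=v'(t)$ and by~\eqref{eq:energy}, the right side is at most $M\|\xi\|^2$. Hence~\eqref{eq:R1} with $\phi=v(t)$, integrated over $(0,T)$, gives $\|\gamma_1v\|^2_{L^2(\Sigma)}\le M\|\xi\|^2$. This proves~\eqref{eq:estimate} and completes the proof of Theorem~\ref{teo:main}.\EndProof

Finally, one may collect in~\eqref{eq:series} the terms which belong to the same eigenvalue. Let $-\mu_j^2$, $\mu_j>0$, be the distinct eigenvalues of $A$, and let $P_j$ be the orthogonal projections on the eigenspaces. Theorem~1 of~\cite{P} asserts that the $L^2(\partial\Omega)$ norms of the functions $\mu_j^{-1}\gamma_1P_j\xi$ form an $l^2$ sequence. It is deduced there from the trace theorem for the wave equation. But $P_j\xi$ is itself an eigenfunction, or zero, so the stationary argument of Rellich and of Hassell and Tao~\cite{HT} applies whatever the multiplicity.

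\begin{Theorem}\label{teo:eig}
For every $\xi\in L^2(\Omega)$,
\[
\sum_{j=1}^\infty\big\|\mu_j^{-1}\gamma_1P_j\xi\big\|^2_{L^2(\partial\Omega)}\le M\|\xi\|^2\,.
\]
\end{Theorem}

\Proof For $\phi=P_j\xi$ we have $\Delta\phi=-\mu_j^2\phi$ and $\|\nabla\phi\|=\mu_j\|\phi\|$. So~\eqref{eq:R1} and~\eqref{eq:R2} give $\|\gamma_1\phi\|^2_{L^2(\partial\Omega)}\le M\mu_j^2\|\phi\|^2$. Divide by $\mu_j^2$ and sum over~$j$.\EndProof

\end{document}
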